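# The Horizon Cost of Noisy Expert Annotation in Tabular Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation from text records relies on experts to label rewards, which then enter the state. Chae et al. (2026) optimize this annotation for exact labels and suggest that zero-mean annotator noise would only enlarge the variance. We determine how large the variance must become. We study tabular Markov decision processes with horizon $T$ and a fixed budget fraction. The policies are known, their action ratio is at most $\bar\rho>1$, and both visit every state with probability bounded below. With exact labels, the asymptotic minimax variance has order $T^2$. For binary rewards, independent noise of known law with finite $\chi^2$-divergences, and a fixed cap on readings per stage, we prove that it is $T^{2+\alpha}$ up to logarithms, for an explicit $\alpha\in(0,1]$. One reading with $N(0,\sigma^2)$ noise gives
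$$\alpha=\min\Big\{1,\ \sqrt{1+8\sigma^2\log\bar\rho}-1\Big\}.$$
With three reward levels and one reading per stage, zero-mean noise can raise the variance to order $\bar\rho^{\,T}$. Without the cap, adaptive re-reading restores order $T^2$ within the same expected budget.

## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from trajectories logged under another policy. The Markov property makes this feasible over long horizons. Under state coverage, it replaces the exponential variance of importance sampling by a variance of order $T^2$ (Kallus and Uehara, 2020; Yin and Wang, 2020).

In health and social services, part of the state is often recorded only in written notes. Chae et al. (2026) model this by letting an expert read a note to reveal a reward, which also enters the next state. They derive a doubly robust estimator and optimize its annotation probabilities. Their experts make no mistakes, but their conclusion states that the results carry over to zero-mean noise at the price of a larger variance.

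That extension is correct when rewards do not enter the state, because the score is then linear in the labels. We show that when rewards do enter the state, noise changes the *order* of the best possible variance. Under the tabular coverage conditions of Section 2, we prove three results.

1. **An exact exponent.** For binary rewards, known regular noise, and at most $m$ readings per stage, the minimax variance is $T^{2+\alpha}$ up to logarithms. The exponent $\alpha$ is positive for every fixed $m$. The lower bound holds even if every stage is annotated, so no choice of annotation probabilities avoids it.
2. **An exponential example.** With $m+2$ reward levels, there is a zero-mean noise for which $m$ readings per stage give variance of order $\bar\rho^{\,T}$.
3. **A remedy.** If independent re-readings are not capped, a constant number per stage on average restores order $T^2$.

**Table 1.** The exponent $2+\alpha$ for $\bar\rho=2$ when each annotator flips a binary label with a known probability. An affine rescaling makes this noise zero-mean.

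| Error rate | 0% | 1% | 5% | 10% | 20% |
|---|---|---|---|---|---|
| One annotator | 2 | 2.30 | 2.50 | 2.71 | 3 |
| Three annotators | 2 | 2.10 | 2.17 | 2.25 | 2.48 |

The exponent comes from rare transitions. A transition that changes the remaining value by order $T$ has probability only about $1/T$ per stage, while a noisy annotator reports such transitions at a constant rate. Confirming a real one takes a likelihood ratio of about $T$ from the labels before it, and again from the labels after it. In the worst case, neighboring labels are informative only while the logged actions follow the target policy. Each side then costs a factor $T^{\alpha/2}$.

## 2 Problem Setup

**Full-data sequential target.** Rewards lie in a finite set $\mathcal R\subset[0,1]$ and actions in a finite set $\mathcal A$. The state is $S_t=(S_t',R_{t-1})\in\mathcal S=\mathcal S'\times\mathcal R$, with $\mathcal S'$ finite. A model $M$ consists of a law for $S_1$ and kernels $P_t(S_{t+1}\mid S_t,A_t)$ for $t\le T$. This is the general Markov model of Chae et al. (2026), without discounting. A reward may depend on the previous one, as in their LMArena analysis.

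The behavior policy $\pi_b$ and target policy $\pi_e$ are known and depend only on $(t,S_t')$. Write $\mathbb E_b,\mathbb E_e$ for their expectations and $p_t^b,p_t^e$ for their state marginals. Let
$$\rho_t=\frac{\pi_e(A_t\mid S_t')}{\pi_b(A_t\mid S_t')},\qquad w_t=\frac{p^e_t}{p^b_t},\qquad \Phi(M)=\mathbb E_e\sum_{t=1}^TR_t.$$

**Assumption 1 (Overlap and coverage).** For constants $\bar\rho>1$ and $c\in(0,1/4]$, we have $\pi_e\le\bar\rho\,\pi_b$, and $p_t^b(i),p_t^e(i)\ge c$ for all $i\in\mathcal S$ and $t\le T+1$.

It follows that $|\mathcal S|\le1/c$ and $c\le w_t\le1/c$.

**Noisy annotation.** For $n$ independent trajectories we observe $S_1$ and all $S_t',A_t$. We omit text proxies: our upper bounds do not use them, and in the worst case they are uninformative.

**Setting 1 (Noisy reward–state annotation).** A *reading* of stage $t$ returns a draw from $W_{R_t}$, where $W_r$ has mean $r$ and a finite fourth moment. All readings are independent given the trajectories.

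**Definition 1 (Minimax variance).** A protocol with budget $B\in(0,1]$ chooses readings one at a time, using everything seen so far, and takes at most $nBT$ in expectation. It has *cap* $m$ if it reads no stage of any trajectory more than $m$ times. Define
$$\mathcal V_T(m,B)=\sup_{\mathcal S',\mathcal A,\pi_b,\pi_e}\ \limsup_{n\to\infty}\ n\inf_{\text{protocol},\,\hat\Phi}\ \sup_M\ \mathbb E\big(\hat\Phi-\Phi(M)\big)^2,$$
where both suprema are subject to Assumption 1.

The forward-monotone designs of Chae et al. have cap 1. Throughout, $\lesssim$ hides constants that depend only on $c,\bar\rho,m,\mathcal R$ and $W$. The notation $O_T$ allows dependence on anything except $n$ and the models.

**Remark 1 (Treating a reading as the state is inconsistent).** Take $T=2$, $R_2=R_1=A_1\in\{0,1\}$, and a single action at stage 2. Let $\pi_b$ choose $A_1$ uniformly and let $\pi_e$ choose $A_1=1$, so that $\Phi=2$. If a Gaussian reading $Y_1$ replaces $R_1$ as the state, the fitted second-stage value is $Q_2(y)=\mathbb P_b(R_1=1\mid Y_1=y)<1$. Both residual terms of the Markov doubly robust score have mean zero. The score therefore has mean $1+\mathbb E[Q_2(Y_1)\mid R_1=1]<2$.

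**The noise exponent.** Our main theorem uses one further condition.

**Assumption 2 (Binary rewards, regular noise).** $\mathcal R=\{0,1\}$. The laws $W_0,W_1$ are known and mutually absolutely continuous, and $\kappa_0(1),\kappa_1(1)<\infty$, where
$$\kappa_r(z)=\int\Big(\frac{dW_r}{dW_{1-r}}\Big)^{z}dW_r .$$

Here $z^{-1}\log\kappa_r(z)$ is the Rényi divergence of order $1+z$. Set
$$\zeta=\max\Big\{z\in[0,\tfrac12]:\ \min_r\kappa_r(z)^m\le\bar\rho\Big\},\qquad\alpha=2\zeta.\tag{1}$$
Each $\kappa_r$ is continuous on $[0,1]$ with $\kappa_r(0)=1$. Hence $\alpha>0$, and if $\alpha<1$ then $\kappa_r(\zeta)^m\ge\bar\rho$ for both $r$.

## 3 Related Work

**Budgeted annotation.** Zrnic and Candès (2024) optimize labeling probabilities for single-stage inference. Chae et al. (2026), the closest work, do so for sequential OPE with exact labels. Xiang et al. (2026) allocate counterfactual reward annotations among several sources.

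**OPE with hidden states.** Noisy annotation makes the process partially observed. Bennett and Kallus (2021) give efficient estimators under proximal identification. Miao et al. (2022) and Zhang and Jiang (2024, 2025) prove upper bounds polynomial in the horizon, under conditions on ill-posedness or on belief and outcome coverage. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds under history-dependent logging.

Hu and Wager (2023) find a minimax exponent in the *sample size* that depends on mixing and overlap. We borrow their use of importance weights over short windows, but we do not assume mixing. To our knowledge, a sharp noise-dependent exponent in the *horizon* has not been obtained before.

**Tools.** Unbiased decoding of noisy labels is standard (Natarajan et al., 2013). Our test combines sequential likelihood ratios (Wald, 1945) with exponential tilting (Siegmund, 1976). The lower bounds use a transition probability of order $1/T$, as in Azar et al. (2013), and a reset action that erases information, as in Jajoo (2026). Theorem 2 combines the reset with the classical non-identifiability of binomial mixtures (Teicher, 1963). Theorem 3 parallels the gain from adaptive repetition in noisy computation (Feige et al., 1994).

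## 4 Method

This section constructs the estimator for a fixed cap. We treat the $m$ readings of a stage as one label with law $W_r^{\otimes m}$, which replaces $\kappa_r$ by $\kappa_r^m$. We may thus write everything for $m=1$. Proofs are in the Appendix.

### 4.1 Decoding the full-data score

Fix a model $M$ with target value functions $V_t$, where $V_{T+1}=0$. Let $r(j)$ be the reward coordinate of state $j$, and put
$$\delta_t(i,j)=r(j)+V_{t+1}(j)-V_t(i).$$
Under $\pi_e$, the variables $\delta_t=\delta_t(S_t,S_{t+1})$ are martingale differences with sum $\sum_tR_t-V_1(S_1)$. Therefore
$$\sum_{t}\mathbb E_e\delta_t^2\le T^2.\tag{2}$$
The doubly robust score $\Gamma_M=V_1(S_1)+\sum_tw_t(S_t)\rho_t\delta_t$ consequently has second moment $\lesssim T^2$. This order is optimal for exact labels, since a reward may be drawn once and then repeated $T$ times.

Our scores have the form
$$\psi_M=V_1(S_1)+\sum_{t=1}^T\xi_t,\qquad\xi_t=\sum_{i,j\in\mathcal S}w_t(i)\,\delta_t(i,j)\,U_{tij},\tag{3}$$
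where $U_{tij}$ stands in for $\rho_t\mathbf 1\{S_t=i,S_{t+1}=j\}$.

Let $O_t$ consist of $S_t'$ and the readings of $R_{t-1}$. For $i=(s',r)$, define the decoder
$$d_i(O_t)=\mathbf 1\{S_t'=s'\}\prod_{r'\in\mathcal R\setminus\{r\}}\frac{Y^{(r')}-r'}{r-r'},$$
where the $Y^{(r')}$ are distinct readings. At $t=1$, use the observed indicator $\mathbf 1\{S_1=i\}$. Given the trajectory, $d_i(O_t)$ has mean $\mathbf 1\{S_t=i\}$ and a bounded fourth moment. For binary rewards it needs one reading.

The simplest choice in (3) is
$$U_{tij}=d_i(O_t)\,\rho_t\,d_j(O_{t+1}).\tag{4}$$
It gives variance $\lesssim T^3$, and we use it for all pairs when $\alpha=1$. When $\alpha<1$, we replace it on pairs whose values are far apart.

### 4.2 Confirming large jumps

Suppose that Assumption 2 holds and $\alpha<1$. Let $k=\lceil\log(2T)/\log\bar\rho\rceil$, and take $T>2k$.

**A tilted sequential test.** Given claimed bits $r_1,\dots,r_k$ and labels $y_1,\dots,y_k$, define
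$$L_l=\prod_{u\le l}\frac{dW_{r_u}}{dW_{1-r_u}}(y_u),\qquad N_l=\frac{L_l^{\zeta}}{\prod_{u\le l}\kappa_{r_u}(\zeta)},\qquad\tau=\min\{l:L_l\ge T\}.$$
The test returns $f=N_\tau$ if it stops by step $k$. Otherwise $f=0$, and every product containing $f$ is zero. It gives the most weight to label sequences that confirm the claims quickly.

**Lemma 1 (Test moments).** *Let the labels be independent. Call claim $u$ true if $y_u\sim W_{r_u}$ and false if $y_u\sim W_{1-r_u}$.*

*(a) For any pattern of true and false claims, $\mathbb Ef\le1$ and $\mathbb E[\bar\rho^{\tau}f^2]\lesssim kT^{\zeta}$.*

*(b) If all claims are true, $\mathbb Ef\ge1/2$.*

*(c) If all claims are false, $\mathbb E[\bar\rho^{\tau}f^2]\le T^{\zeta-1}$.*

**Large pairs.** For $k<t\le T-k$, set
$$D_t=\max_{t-k\le u\le t+k+1}|V_u(S_u)-V_t(S_t)|,\qquad\eta_t^2=T+\mathbb E_eD_t^2.$$
For the other stages, set $\eta_t=T$. For a pair $(i,j)$ at stage $t$, let
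$$g=|V_{t+1}(j)-V_t(i)|,\qquad h=\frac{4\eta_t^2}{c^2g^2}.$$
Call the pair *large* if $h\le c/2$. Since $g\le T$, large pairs occur only for $k<t\le T-k$, and they satisfy $h\ge1/T$. All other pairs use (4).

Fix a large pair. The values $V_t(\cdot)$ cut the interval between $V_t(i)$ and $V_{t+1}(j)$ into at most $1/c$ pieces. Let $v$ be the midpoint of a longest piece, so that $v$ is at least $cg/2$ from every value $V_t(\cdot)$. Put
$$Z_u=\mathbf 1\{V_u(S_u)>v\},\qquad z=\mathbf 1\{V_t(i)>v\}.$$
The transition $i\to j$ changes $Z$ from $z$ to $1-z$. Let $\mathcal E$ be the event that $Z_u$ is constant for $t-k\le u\le t+k+1$. By Markov's inequality,
$$\mathbb P_e(\mathcal E^c)\le\mathbb P_e(D_t\ge cg/2)\le h.\tag{5}$$
Thus $Z$ is persistent even if the rewards themselves change often.

**Labels as evidence about $Z$.** We turn a statement "$Z_u=z'$" into a claimed bit and a label as follows.

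- If $V_u(S_u',0)$ and $V_u(S_u',1)$ give different values of $Z_u$, claim the reward that gives $z'$ and use the reading in $O_u$.
- Otherwise $S_u'$ determines $Z_u$. Claim the bit $0$, and use a simulated draw from $W_0$ if $Z_u=z'$ and from $W_1$ if not.

We include independent simulated draws from $W_0$ and $W_1$ in each $O_u$, and we simulate the reading of the observed $R_0$. Given the trajectory, the claim is true exactly when $Z_u=z'$.

**The confirmed transition.** Test "$Z_u=z$" along $u=t-1,\dots,t-k$ to obtain $(\tau_-,f_-)$. Test "$Z_u=1-z$" along $u=t+2,\dots,t+k+1$ to obtain $(\tau_+,f_+)$. Define
$$F=f_-\prod_{u=t-\tau_-}^{t-1}\rho_u,\qquad G=f_+\prod_{u=t+1}^{t+\tau_+}\rho_u,\qquad H=F\,d_i(O_t)\,\rho_t\,d_j(O_{t+1})\,G,$$
and the constants
$$\bar F=\mathbb E_b[F\mid S_t=i],\quad\bar G=\mathbb E_b[G\mid S_{t+1}=j],\quad q=\mathbb E_b[\rho_t\mathbf 1\{S_t=i,S_{t+1}=j\}].$$
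For a large pair we use
$$U_{tij}=\frac{H}{\bar F\bar G}-\frac{q\,d_i(O_t)}{p^b_t(i)}\Big(\frac F{\bar F}-1\Big)-\frac{q\,d_j(O_{t+1})}{p^b_{t+1}(j)}\Big(\frac G{\bar G}-1\Big).\tag{6}$$
The two corrections remove the first-order effect of errors in $\bar F$ and $\bar G$. They also leave distant terms of (3) uncorrelated.

The next two results hold under Assumptions 1 and 2, for every $\alpha\in(0,1]$. Let $\|M'-M\|$ be the $\ell_1$ distance between the laws of $(S_{1:T+1},A_{1:T})$ under $\pi_b$.

**Proposition 1 (Second moment).** *Under $M$, $\mathbb E_b\psi_M^2\lesssim T^{2+\alpha}\log^4T$.*

**Proposition 2 (Second-order bias).** *Under any model $M'$ satisfying Assumption 1, the mean of $\psi_M$ is $\Phi(M')+O_T(\|M'-M\|^2)$.*

### 4.3 Feasible two-batch estimation

Annotate $n_0$ whole trajectories, and use the first $n_1=\lceil n_0^{2/3}\rceil$ as a pilot. Estimate the probability of each trajectory $(i_{1:T+1},a_{1:T})$ by the pilot average of
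$$\mathbf 1\{A_{1:T}=a_{1:T}\}\prod_{t=1}^{T+1}d_{i_t}(O_t).$$
Let $\hat M$ be a model satisfying Assumption 1 whose trajectory law is closest to this estimate in $\ell_1$, up to $1/n_0$. Return the average of $\psi_{\hat M}$ over the other $n_0-n_1$ trajectories.

## 5 Analysis

### 5.1 The horizon exponent for binary rewards

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix a cap $m$ and define $\alpha$ by (1). For all sufficiently large $T$ and every $B\in(0,1]$,*
$$\frac{T^{2+\alpha}}{\log^3T}\ \lesssim\ \mathcal V_T(m,B)\ \lesssim\ \frac{T^{2+\alpha}\log^4T}{B}.$$
*The lower bound also holds in finite samples. On a family with two states and two actions, every estimator has worst-case mean squared error*
$$\gtrsim T^2\min\Big\{1,\frac{T^\alpha}{n\log^3T}\Big\},$$
*even when it is given $m$ readings of every stage.*

For Gaussian noise, $\log\kappa_r(z)=z(1+z)/(2\sigma^2)$. Hence
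$$\alpha=\min\Big\{1,\sqrt{1+8\sigma^2\log(\bar\rho)/m}-1\Big\}.$$
For flip probability $\epsilon<1/2$, we have $\kappa_r(z)=(1-\epsilon)^{1+z}\epsilon^{-z}+\epsilon^{1+z}(1-\epsilon)^{-z}$, which gives Table 1. In both examples $\alpha\to0$ if the noise vanishes or $\bar\rho\to1$. The loss requires noise and policy shift together.

**Remark 2 (Silver labels).** Suppose each stage also has a free, conditionally independent label with known law $\tilde W_{R_t}$, and that $\tilde W$ meets the divergence conditions of Assumption 2. Appending it to the expert label replaces $\kappa_r^m$ by $\kappa_r^m\tilde\kappa_r$ in (1), and the proof is unchanged. Such a predictor can lower $\alpha$, but not to zero.

### 5.2 Ordinal rewards

**Theorem 2.** *Fix $m\ge1$. Let $\mathcal R=\{0,\frac1{m+1},\dots,1\}$ and $W_r=\mathrm{Bernoulli}(r)$. Under Assumption 1 with $c\le2^{-m-3}$, for all $T\ge2$ and $B\in(0,1]$,*
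$$\bar\rho^{\,T}\ \lesssim\ \mathcal V_T(m,B)\ \lesssim\ \bar\rho^{\,T}/B.$$

For $m=1$, this annotator reports $0$ and $1$ correctly and rounds $1/2$ up or down at random. That alone removes the worst-case benefit of the Markov property.

### 5.3 Adaptive re-reading

**Theorem 3.** *Under Assumption 1, for any finite $\mathcal R$, any noise as in Setting 1, and all $T\ge2$ and $B\in(0,1]$,*
$$\mathcal V_T(\infty,B)\lesssim T^2/B.$$
*The protocol uses the noise law only through a bound on its variance, and it reads each stage $\lesssim\log^5T$ times.*

The losses in Theorems 1 and 2 therefore come from the cap. They disappear when rare transitions can be referred to further independent readers.

## 6 Conclusion

When annotated rewards enter the state, the number of independent readings available for a stage affects the horizon exponent. At a fixed budget fraction and cap, optimizing which stages to read cannot change that exponent.

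**Limitations.** Theorem 1 leaves a logarithmic gap, and we do not determine the sharp dependence on $B$. The upper bounds are asymptotic in $n$, and our analysis allows the required pilot size to grow exponentially in $T$. Those in Theorems 1 and 3 use known policies, coverage under both policies, and independent reading errors. The hard instances use a deterministic target policy and time-varying kernels, so particular applications may be easier. The exact exponent for three or more levels with linearly independent noise laws remains open.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Bennett, A. and Kallus, N. (2021). Proximal reinforcement learning. arXiv:2110.15332.
- Chae, W., Nwankwo, E., Qin, H., and Zhou, A. (2026). Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707.
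- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR* 21.
- Luo, Y. et al. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
- Miao, R., Qi, Z., and Zhang, X. (2022). Off-policy evaluation for episodic partially observable Markov decision processes under non-parametric models. arXiv:2209.10064.
- Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
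- Siegmund, D. (1976). Importance sampling in the Monte Carlo study of sequential tests. *Ann. Statist.* 4.
- Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.
- Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16.
- Xiang, B., Eshragh, A., Li, Y., and Wang, K. (2026). Budgeted multi-source counterfactual annotation for off-policy evaluation. arXiv:2610.10974.
- Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
- Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.
- Zrnic, T. and Candès, E. (2024). Active statistical inference. *ICML*.

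## Appendix A. Proofs of method

### A.1 Proof of Lemma 1

Let $\lambda_l=L_l/L_{l-1}$, with $L_0=N_0=1$. For $z\in[0,1]$, a true claim gives $\mathbb E\lambda_l^z=\kappa_{r_l}(z)$. A false claim gives $\mathbb E\lambda_l^z\le1$, by Jensen's inequality. Recall that $\kappa_r(\zeta)\ge\bar\rho>1$ for both $r$.

(a) The process $N$ is a nonnegative supermartingale, so $\mathbb Ef\le1$. On $\{\tau=l\}$ we have $L_{l-1}<T$, and hence
$$\bar\rho^{\,l}N_l^2\le L_l^\zeta N_l\le T^\zeta N_{l-1}\lambda_l^{2\zeta}.$$
The right side has mean at most $T^\zeta\max_r\kappa_r(1)$. Sum over $l\le k$.

(b) Now $N$ is a martingale. If the test does not stop, then $N_k\le T^\zeta\bar\rho^{-k}\le1/2$. Thus $\mathbb Ef=1-\mathbb E[N_k;\tau>k]\ge1/2$.

(c) The law of $y_1,\dots,y_l$ has density $1/L_l$ with respect to the all-true law. So
$$\mathbb E_{\rm false}[\bar\rho^\tau f^2]\le\mathbb E_{\rm false}[L_\tau^{\zeta}f]=\mathbb E_{\rm true}[L_\tau^{\zeta-1}f]\le T^{\zeta-1}.\qquad\square$$

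### A.2 Proof of Proposition 1

Assume first that $\alpha<1$.

**Total local variation.** We have $V_{u+1}(S_{u+1})-V_u(S_u)=\delta_u-R_u$. Doob's inequality therefore gives
$$\mathbb E_eD_t^2\lesssim k^2+\sum_{|u-t|\le k}\mathbb E_e\delta_u^2.$$
Using (2) and adding the $2k$ boundary stages, we obtain
$$\sum_t\eta_t^2\lesssim kT^2.\tag{7}$$

**Change of measure.** Let $\Psi\ge0$ depend on the states and observations at times $u,\dots,u'+1$ and the actions between them. Then
$$\mathbb E_b[\rho_u\cdots\rho_{u'}\Psi]=\mathbb E_e[\Psi/w_u(S_u)]\in[c\,\mathbb E_e\Psi,\ c^{-1}\mathbb E_e\Psi].\tag{8}$$
We apply (8) separately for each value of the stopping times and then sum.

**One large pair.** By (5), the event $\mathcal E\cap\{S_t=i\}$ has $\mathbb P_e$-probability at least $c/2$. On it, every backward claim is true. Lemma 1(b) and (8) give $\bar F\ge c^2/4$. The same argument on $\mathcal E\cap\{S_{t+1}=j\}$ gives $\bar G\ge c^2/4$.

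Using $\rho_u^2\le\bar\rho\rho_u$ and (8),
$$\mathbb E_bH^2\lesssim\mathbb E_e\big[\bar\rho^{\tau_-}f_-^2\cdot d_i(O_t)^2\cdot d_j(O_{t+1})^2\cdot\bar\rho^{\tau_+}f_+^2\big].$$
The four factors use disjoint observations, so they are independent given the trajectory. By Lemma 1(a), the conditional mean of their product is always $\lesssim k^2T^{\alpha}$. On $\mathcal E$, one of the two tests has only false claims, and Lemma 1(c) improves the bound to $kT^{\alpha-1}$. By (5) and $h\ge1/T$,
$$\mathbb E_bH^2\lesssim k^2T^\alpha h.$$

In the same way, $\mathbb E_bF^2$ and $\mathbb E_bG^2$ are $\lesssim kT^\zeta$. The transition $i\to j$ implies $\mathcal E^c$, so $q\le h/c$. The decoders are independent of $F$ and $G$ given the trajectory. Both corrections in (6) therefore have second moment $\lesssim kT^\zeta h^2$, and
$$\mathbb E_bU_{tij}^2\lesssim k^2T^\alpha h.$$

**One stage.** For a large pair, $g\ge1$, so $\delta_t(i,j)^2h\le4g^2h\lesssim\eta_t^2$. For any other pair, $\delta_t(i,j)^2\lesssim\eta_t^2$ and $\mathbb E_bU_{tij}^2\lesssim1$. There are at most $c^{-2}$ pairs. Hence
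$$\mathbb E_b\xi_t^2\lesssim k^2T^\alpha\eta_t^2.\tag{9}$$

**Summing over stages.** Let $\mathcal G_t=\sigma(S_{1:t},A_{1:t-1},O_{1:t-1})$, and let $P^e_t(j\mid i)$ be the transition probability under $\pi_e$. Note that $q=p_t^b(i)P^e_t(j\mid i)$. We claim that
$$\mathbb E_b[U_{tij}\mid\mathcal G_t]=\mathbf 1\{S_t=i\}P^e_t(j\mid i).$$
This is immediate for (4). In (6), $F$ is $\mathcal G_t$-measurable. By the Markov property, the three terms have conditional means
$$\mathbf 1\{S_t=i\}P_t^e(j\mid i)\frac F{\bar F},\qquad-\mathbf 1\{S_t=i\}P_t^e(j\mid i)\Big(\frac F{\bar F}-1\Big),\qquad0,$$
which proves the claim.

The Bellman equation now gives $\mathbb E_b[\xi_t\mid\mathcal G_t]=0$. Also, $\xi_u$ is $\mathcal G_t$-measurable when $t-u\ge k+2$, so such terms are uncorrelated. By (7) and (9),
$$\mathbb E_b\Big(\sum_t\xi_t\Big)^2\le(2k+3)\sum_t\mathbb E_b\xi_t^2\lesssim k^4T^{2+\alpha}.$$

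If $\alpha=1$, every pair uses (4). Then $\mathbb E_b\xi_t^2\lesssim T^2$, and terms at distance at least two are uncorrelated. The second moment of the sum is thus $\lesssim T^3$. In both cases, $|V_1|\le T$ completes the proof. $\square$

### A.3 Proof of Proposition 2

Keep the score fixed, and let primes denote expectations and probabilities under $M'$. Each quantity below is a behavior expectation of a function of the trajectory bounded by $O_T(1)$, possibly divided by a state probability, which is at least $c$. It therefore changes by $O_T(\|M'-M\|)$ between the two models.

For (4), $\mathbb E'_bU_{tij}=q'$. For (6), the Markov property gives $\mathbb E_b'H=\bar F'q'\bar G'$. Put $x=\bar F'/\bar F-1$ and $y=\bar G'/\bar G-1$, and recall that $\bar F,\bar G\ge c^2/4$. Then
$$\mathbb E_b'U_{tij}-q'=x\Big(q'-q\frac{p_t^{b\prime}(i)}{p^b_t(i)}\Big)+y\Big(q'-q\frac{p_{t+1}^{b\prime}(j)}{p^b_{t+1}(j)}\Big)+q'xy=O_T(\|M'-M\|^2).$$
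Thus $\mathbb E_b'\psi_M=\mathbb E_b'\Gamma_M+O_T(\|M'-M\|^2)$.

By telescoping, $\Phi(M')=\mathbb E'V_1(S_1)+\sum_t\mathbb E_e'\delta_t$. Therefore
$$\mathbb E'_b\Gamma_M-\Phi(M')=\sum_{t,i}\big(p_t^{b\prime}(i)w_t(i)-p_t^{e\prime}(i)\big)\sum_jP_t^{e\prime}(j\mid i)\,\delta_t(i,j).\tag{10}$$
Both factors vanish at $M'=M$, so (10) is $O_T(\|M'-M\|^2)$. $\square$

## Appendix B. Proofs of Estimation Results

### B.1 Auxiliary lemmas

**Lemma 2 (From scores to estimators).** *Suppose that, for all $M,M'$ satisfying Assumption 1:*

*(i) $\psi_M$ has second moment at most $\Sigma$ under $M$;*

*(ii) its mean under $M'$ is $\Phi(M')+O_T(\|M'-M\|^2)$;*

*(iii) its second moment given the trajectory is $O_T(1)$.*

*Then the estimator of Section 4.3 has mean squared error at most $(\Sigma+o(1))/n_0$, uniformly over models.*

*Proof.* Let $M$ be the true model and $\Delta=\|\hat M-M\|$. The pilot estimate averages $n_1$ independent unbiased vectors of fixed dimension, with fourth moments $O_T(1)$. Projection at most doubles its error, up to $1/n_0$. Hence $\mathbb E\Delta^4=O_T(n_1^{-2})=o(1/n_0)$.

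Condition on the pilot. By (i) and (iii), $\psi_{\hat M}$ has second moment at most $\Sigma+O_T(\Delta)$ under $M$. By (ii), the conditional mean squared error is at most
$$\frac{\Sigma+O_T(\Delta)}{n_0-n_1}+O_T(\Delta^4).$$
Taking expectations proves the claim. $\square$

**Lemma 3 (Le Cam's two-point bound).** *If the data laws under $M'$ and $M$ have Kullback–Leibler (KL) divergence at most $1/2$, then every estimator has mean squared error at least $(\Phi(M')-\Phi(M))^2/16$ under one of them.*

*Proof.* By Pinsker's inequality, the total variation distance is at most $1/2$. Choosing the value nearer to the estimate therefore errs with probability at least $1/4$ under one model. When it errs, the estimate is off by at least half the gap. $\square$

### B.2 Proof of Theorem 1

**Upper bound.** Take $n_0=\lfloor Bn/m\rfloor$ and apply Lemma 2. Propositions 1 and 2 give (i) and (ii). Lemma 1(a), together with $\bar F,\bar G\ge c^2/4$, gives (iii).

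**The hard family.** As in Section 4, we may take $m=1$. Choose $r_*$ with $\kappa_{r_*}(\zeta)\le\bar\rho$. Let $\mathcal S'$ be a single point, so that $S_t=R_{t-1}$. There are two actions, *keep* and *reset*. The target policy always keeps, and the behavior policy keeps with probability $1/\bar\rho$.

Let $k=\lceil\log(2T)/\log\bar\rho\rceil$ and $N=\lfloor T/(8k+4)\rfloor$. Divide the first $N(2k+1)\le T/4$ stages into $N$ blocks of length $2k+1$. A block with middle stage $t$ has actions $A_{t-k},\dots,A_{t+k}$ and boundary states $S_{t-k}$ and $S_{t+k+1}$.

Define a binary process $X_u$, starting from a fair bit $X_1$:

- Reset draws $X_{u+1}$ as a fresh fair bit.
- Keep sets $X_{u+1}=X_u$, except at middle stages, where $1$ changes to $0$ with probability $\theta/N$.

Here $\theta\in[1/4,1/2]$. Set $S_u=X_u\oplus e_u$ for known bits $e_u$, chosen as follows. On the $k$ states $t-k+1,\dots,t$ of a block, $X_u=1$ corresponds to $S_u=r_*$. On the $k$ states $t+1,\dots,t+k$, $X_u=0$ corresponds to $S_u=r_*$. Elsewhere $e_u=0$. This defines a Markov model for $S$.

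Given any action sequence, $\mathbb P(X_u=1)=\frac12(1-\theta/N)^{a}$ for some $0\le a\le N$. This lies in $[1/4,1/2]$, so Assumption 1 holds.

Under $\pi_e$, each mean reward within the blocks has $\theta$-derivative at most $1/2$ in absolute value. Each later mean reward has derivative $-\frac12(1-\theta/N)^{N-1}\le-1/4$. Hence
$$-\frac{d\Phi}{d\theta}\ge\frac{3T}{16}-\frac T8=\frac T{16}.\tag{11}$$

**Information in one block.** Compare $\theta=1/4+\varepsilon$ with $\theta=1/4$, and write $p=1/(4N)$. Give the estimator every action and every label. Also give it $X_u$ at all block boundaries and after the last block. Any protocol with the given cap can be simulated from these data.

By the chain rule for KL divergence, it suffices to bound the divergence of each block given its initial state and its actions. The actions are independent, and their law does not involve $\theta$. If the middle action is reset, the divergence is zero. Suppose it is keep.

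*Case 1: there is no reset among $A_{t-k},\dots,A_{t-1}$, or none among $A_{t+1},\dots,A_{t+k}$.* This has probability at most $2\bar\rho^{-k}\le1/T$. Revealing all states bounds the divergence by $(\varepsilon/N)^2/(p(1-p))\lesssim\varepsilon^2/N$.

*Case 2: the nearest resets are $A_{t-\ell}$ and $A_{t+\ell'}$, with $1\le\ell,\ell'\le k$.* This has probability at most $\bar\rho^{\,2-\ell-\ell'}$. The labels of the states $t-\ell+1,\dots,t+\ell'$ are independent of the other data in the block, whose law does not involve $\theta$.

Let $Q=W_{r_*}^{\otimes(\ell+\ell')}$ be the law of these labels when $X$ changes at stage $t$. Let $L$ and $L'$ be the likelihood ratios of $r_*$ against $1-r_*$ for the first $\ell$ and the last $\ell'$ labels. Relative to $Q$, the labels have density $1/L$ if $X\equiv0$ on this run, and density $1/L'$ if $X\equiv1$. At $\theta=1/4$ their density is therefore
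$$\varphi=\frac1{2L}+\frac{1-p}{2L'}+\frac p2.$$
Since $0\le2\zeta\le1$, bounding a minimum by a weighted geometric mean gives
$$\frac1\varphi\le4\min\{L,L',1/p\}\le4L^\zeta(L')^\zeta p^{\alpha-1}.$$

Increasing $\theta$ by $\varepsilon$ adds $\frac{\varepsilon}{2N}(1-1/L')$ to the density. We use $\mathrm{KL}\le\chi^2$, $\mathbb E_Q[1/L']=1$, and $\mathbb E_Q[L^\zeta(L')^\zeta]=\kappa_{r_*}(\zeta)^{\ell+\ell'}$. The divergence is then at most
$$\frac{\varepsilon^2}{4N^2}\,\mathbb E_Q\frac{1+(L')^{-2}}{\varphi}\le\frac{\varepsilon^2}{N^2}\Big(p^{\alpha-1}\kappa_{r_*}(\zeta)^{\ell+\ell'}+1\Big)\lesssim\varepsilon^2N^{-1-\alpha}\bar\rho^{\,\ell+\ell'}.$$

**Combining the blocks.** The factor $\bar\rho^{\,\ell+\ell'}$ cancels against the probability of the run. Summing over $\ell,\ell'\le k$ and adding Case 1, each block contributes $\lesssim k^2\varepsilon^2N^{-1-\alpha}$. The divergence for $n$ trajectories is thus at most $Cnk^2\varepsilon^2N^{-\alpha}$ for a constant $C$.

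Choose $\varepsilon^2=\min\{1/16,\,N^\alpha/(2Cnk^2)\}$. Lemma 3 and (11) give mean squared error $\gtrsim T^2\varepsilon^2$. Finally, $N^\alpha/k^2\gtrsim T^\alpha/\log^3T$. $\square$

### B.3 Proof of Theorem 2

**Upper bound.** Take one reading $Y_t$ of each stage of $\lfloor Bn\rfloor$ trajectories. The score $\sum_t\rho_1\cdots\rho_tY_t$ is unbiased. Its second moment is at most $(\sum_t\bar\rho^{\,t/2})^2\lesssim\bar\rho^{\,T}$.

**Lower bound.** For $x\in\{0,1\}$, let $\nu_x$ put mass $2^{-m}\binom{m+1}{l}$ on $l/(m+1)$ for each $l$ of parity $x$. Since
$$\sum_l(-1)^l\binom{m+1}{l}l^{d}=0\qquad(0\le d\le m),$$
the laws $\nu_0$ and $\nu_1$ share their first $m$ moments. In particular, both have mean $1/2$. The probability of any pattern of $m$ readings is a polynomial of degree $m$ in the reward. So $m$ readings have the same joint law under $\nu_0$ and $\nu_1$.

Use the actions and policies of B.2, with $\mathcal S'$ a single point and $R_0$ uniform. Let $X_t$ be the parity of $(m+1)R_t$. Reset draws a fair parity. Keep draws $X_1\sim\mathrm{Bernoulli}(\theta)$ at stage 1, where $\theta\in[1/2,3/4]$, and preserves the parity at later stages.

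Given $X_t=x$, draw $R_t$ afresh from $\nu_x$. At stage $T$ only, replace $\nu_0$ by the equal mixture of $\nu_0$ and a point mass at zero. Every state has probability at least $2^{-m-3}$ under both policies, and
$$\Phi=\frac{T-1}2+\frac{1+\theta}4.$$

Give the estimator $m$ readings of every stage. Readings before stage $T$ are independent of the parities, the actions and the final readings. If any action is reset, $X_T$ is fair, so the data carry no information about $\theta$. All actions are keep with probability $\bar\rho^{-T}$. In that case, revealing $X_1$ bounds the divergence between $\theta=1/2+\varepsilon$ and $\theta=1/2$ by $4\varepsilon^2$. Apply Lemma 3 with $\varepsilon^2=\min\{1/16,\,\bar\rho^{\,T}/(8n)\}$. $\square$

### B.4 Proof of Theorem 3

Fix $M$ and $(t,i,j)$, and let $J=\mathbf 1\{S_t=i,S_{t+1}=j\}$. We construct an estimate $\hat J$ from fresh readings. If $S_t'$ does not match $i$, set $\hat J=0$. Otherwise put
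$$\beta=\max\{P_t(j\mid i,A_t),\,1/T\},\qquad K=\lceil\log_2(2/\beta)\rceil.$$

**Rounded estimates.** In this paragraph, expectations are conditional on the trajectory. A product of two decoders is unbiased for $J$, has bounded variance, and uses at most $2(|\mathcal R|-1)$ readings. Averaging $\lesssim l^4$ independent copies gives an unbiased estimate $E_l$ with variance at most $1/(16l^4)$.

Round $E_l$ at random to an adjacent integer $I_l$, preserving its mean. Since $J$ is an integer, the rounding variance is at most $|E_l-J|$. Thus
$$\mathbb EI_l=J,\qquad\mathbb E(I_l-J)^2\le\frac1{16l^4}+\frac1{4l^2}\le\frac1{2l^2}.$$
Let $\hat J=I_1\cdots I_K$, with independent factors. Compute them in order, and stop reading at the first zero. Then $\mathbb E\hat J=J^K=J$, and there are two cases.

- If $J=0$, then $\mathbb E\hat J^2\le2^{-K}\le\beta$. Each factor is nonzero with probability at most $1/2$, so the expected cost is $\lesssim\sum_ll^42^{-l}\lesssim1$.
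- If $J=1$, then $\mathbb E\hat J^2\le\prod_l(1+\frac1{2l^2})\le3$.

In both cases the cost is $\lesssim K^5\lesssim\log^5T$.

**Cost and variance.** Under $M$, we have $\mathbb P_b(J=1\mid S_t',A_t)\le\beta$. The expected cost of $\hat J$ is therefore $\lesssim1+\mathbb E_b[\beta K^5]\lesssim1$. A whole trajectory costs at most $C_1T$ readings in expectation, for a constant $C_1\ge|\mathcal R|$.

Use $U_{tij}=\rho_t\hat J$ in (3). Given $(S_t',A_t)$, the second moment of $\hat J$ is at most $4\beta$. Hence
$$\mathbb E_bU_{tij}^2\le4\bar\rho\,\big(P^e_t(j\mid i)+1/T\big).$$
Since $p^e_t\ge c$ and $|\delta_t|\le T$, this gives $\mathbb E_b\xi_t^2\lesssim\mathbb E_e\delta_t^2+T$. The readings for different $t$ are fresh, so the $\xi_t$ are martingale differences. By (2), $\mathbb E_b\psi_M^2\lesssim T^2$.

**Feasibility.** Given the trajectory, $\psi_M$ has mean $\Gamma_M$ and second moment $O_T(1)$. Together with (10), which holds for any finite $\mathcal R$, this verifies the conditions of Lemma 2.

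Take $n_0=\lfloor Bn/(2C_1)\rfloor$. A pilot trajectory costs $(|\mathcal R|-1)T$ readings. Given the pilot, every other trajectory costs at most $C_1T+O_T(\|\hat M-M\|)$ in expectation. The expected total is thus at most $nBT$ for large $n$, uniformly over models. Lemma 2 now gives $\mathcal V_T(\infty,B)\lesssim T^2/B$. $\square$
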